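\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb,cite}

\newcommand{\R}{\mathbb{R}}
\newcommand{\scr}[1]{\mathcal{#1}}
\newcommand{\pf}[1]{\smallskip\noindent{\bf Proof of #1:}}
\newcommand{\done}{\ \rule{.1in}{.1in}\smallskip}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\title{\LARGE\bf A Locally Designed Linear Distributed Observer\\
with Superexponential Convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A linear, time-varying, distributed observer is constructed for an
input-free discrete-time linear system. No agent's gains depend, directly
or through adaptation, on any other agent's sensor. Each agent has a state
of fixed dimension, uses bounded gains, and broadcasts one real number per
sample. The network may switch arbitrarily, provided it is jointly strongly
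connected over windows of known length. For every jointly observable set of
sensors, the estimation errors converge to zero faster than any exponential,
after a transient polylogarithmic in the reciprocal of an observability
margin. A variant of logarithmically growing order attains any prescribed
exponential rate and tolerates bounded process and measurement noise.
If the system matrix has a nonzero eigenvalue with two independent
eigenvectors, no measurable linear design of this local kind converges in
finite time for all jointly observable sensors. The constructions assume
labeled agents, a known network size, a common clock and exact arithmetic,
and their constants are very large.
\end{abstract}

\section{Introduction}\label{intro}

It is by now fairly well understood how a network of $m$ agents can
estimate the state of $x(\tau+1)=Ax(\tau)$ when agent $i$ measures only
$y_i=C_ix$ \cite{park,wm,ms,source,split,aoi}. Less well understood is how
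much an agent must know in order to build its estimator. The natural
requirement, which appears in the introduction of Wang, Liu, Morse and
Anderson \cite{source}, is that agent $i$ should need only $A$, its own
matrix $C_i$, and some information about the network. This paper shows that
linear estimators can meet this requirement for every jointly observable
system, with no sacrifice in asymptotic convergence rate.

The general linear designs known to us all use the other agents' sensors at
some point. Those in \cite{park,wm,ms} compute gains or a decomposition of
the state space from all of the $C_i$. The continuous-time observers in
\cite{kim,han} need a coupling gain which exceeds a threshold determined by
all of the $C_i$. Noting that high gain has no evident discrete-time
counterpart, \cite{source} replaces it with $q$ rounds of projected
averaging per sample. Everything in that observer is local except $q$, and
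no one value of $q$ will do. For instance, let $m=2$ and $A=aI_2$, and let
the two unobservable spaces be lines at an angle $\vartheta\le\pi/2$. The
error model in \cite{source} then has the eigenvalue $a(1-\theta)^q$, where
$\theta=(1-\cos\vartheta)/2$. A convergence rate $\lambda<|a|$ thus calls
for on the order of $\theta^{-1}\log(|a|/\lambda)$ rounds, and neither agent
knows $\theta$. Acceleration of such projection methods replaces
$\theta^{-1}$ by its square root \cite{apc}.

Later work either retains a global design step or leaves the linear
setting. The observer in \cite{aoi} uses one round per sample and converges
in finite time on switching networks, but it exchanges freshness indices and
is designed centrally. The recent single-round designs in
\cite{jordan,trilemma} need conditions which couple the system to the graph.
The continuous-time coupling gain can be found adaptively \cite{kls,split},
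which makes the observer nonlinear. Agents can also exchange information
matrices \cite{bc}, or simply the $C_i$ themselves, and recompute their gains
from what they receive. The question here is whether such dependence of
gains on received data is necessary. In a linear observer every message is
zero when the initial states are zero, so messages cannot be counted on to
tell an agent anything about the other sensors.

The answer is that it is not necessary. The main idea is that high gain
does have a discrete-time counterpart. The effect of a gain $2^b$ can be
reproduced with bounded local coefficients in $O(b^{\nu})$ steps, for an
absolute constant $\nu$, to an accuracy of about $2^{-b^{\nu+1}}$. Because
the number of correct digits grows faster than the number of steps, letting
$b$ increase eventually overcomes every instability and every positive
$\theta$. The result is an existence theorem. The constants are far too
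large for the observer to be implemented as it stands.

Several tools are borrowed: the register programs of Ben-Or and Cleve
\cite{boc}, which extend an idea of Barrington \cite{barr}; shallow circuits
for arithmetic \cite{bch}; the doubling identity behind scaling and squaring
\cite{sw}; Reed--Solomon codes \cite{rs}; and the standard argument for
exploring a temporal graph \cite{ehk}. The use of time variation to overcome
decentralization constraints goes back to \cite{am}, and design from local
model data is studied for other problems in \cite{ld}.

The problem and the main theorem are stated in \S\ref{form}. The observer
is described in \S\ref{obs} and analyzed in \S\ref{errors}, using a scalar
gain which is constructed in \S\ref{choose}. Noise, networks of unknown size
and feedback control are treated in \S\ref{ext}. Finite-time convergence is
discussed in \S\ref{finite}.

\subsection{Formulas and Circuits}\label{circ}

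A {\em formula} is a binary tree whose internal vertices are labeled $+$,
$-$ or $\times$ and whose leaves are given functions. Its {\em depth} is the
height of the tree. A Boolean circuit of two-input AND gates and NOT gates
can be unfolded into a formula of the same depth by writing $uv$ for AND and
$1-u$ for NOT. The following fact will be needed.

{\em There is an absolute constant $\gamma_0$ such that, for each $N\ge2$,
every bit of the sum and of the product of at most $N$ signed integers of
at most $N$ bits each is computed from their bits by such a circuit of depth
at most $\gamma_0\log N$.}

For sums this is classical, and for products it is due to Beame, Cook and
Hoover \cite{bch}. Throughout, logarithms are to base $2$, norms are
Euclidean, and $\dagger$ denotes the Moore--Penrose inverse.

\section{Problem}\label{form}

There are $m>1$ agents with labels in $\mathbf m=\{1,\ldots,m\}$. At times
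$\tau=0,1,\ldots$ agent $i$ measures $y_i(\tau)$, where
\begin{equation}\label{sys}
x(\tau+1)=Ax(\tau),\qquad y_i(\tau)=C_ix(\tau)
\end{equation}
and $x\in\R^n$. Let $O_i=\text{column}\{C_i,C_iA,\ldots,C_iA^{n-1}\}$, whose
kernel is the unobservable space of $(C_i,A)$. Define
\[
W_i=O_i^{\dagger}O_i,\qquad W=\sum_{i\in\mathbf m}W_i,\qquad
\theta=\frac{\lambda_{\min}(W)}{m}.
\]
Thus $I-W_i$ is the orthogonal projection on the unobservable space, and
$0\le\theta\le1$. The system is {\em jointly observable} if the unobservable
spaces have zero intersection, or equivalently if the {\em margin} $\theta$
is positive.

Write $\scr N_i(\tau)$ for the set of labels of the agents which agent $i$
hears at time $\tau$, including $i$. The graph $\mathbb N(\tau)$ has an arc
from $j$ to $i$ when $j\in\scr N_i(\tau)$. The network is called
{\em $\ell$-connected} if the union of any $\ell$ consecutive graphs is
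strongly connected. The case considered in \cite{source} is $\ell=1$.

The estimators to be considered are of the form
\begin{equation}\label{est}
\begin{split}
z_i(\tau+1)&=F_i(\tau)z_i(\tau)+G_i(\tau)y_i(\tau)\\
&\qquad+\sum_{j\in\scr N_i(\tau)}H_{ij}(\tau)u_j(\tau),\\
u_i(\tau)&=E_i(\tau)z_i(\tau),\qquad x_i(\tau)=J_i(\tau)z_i(\tau).
\end{split}
\end{equation}
Here $u_i$ is the message which agent $i$ broadcasts, $x_i$ is its estimate,
and $e_i=x_i-x$ is its error. Nothing else is communicated.

Given $A$, $m$ and $\ell$, a {\em local design} is a rule which fixes in
advance the finite dimensions of $z_i(\tau)$ and $u_i(\tau)$, and which
specifies agent $i$'s coefficient matrices in \eqref{est} as functions of
\[
i,\quad\tau,\quad C_i,\quad\scr N_i(0),\ldots,\scr N_i(\tau)
\]
only. These functions are to be Borel measurable in $C_i$. The design is
{\em scalar} if each $u_i(\tau)$ is a real number. It has {\em fixed order}
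if the dimension of $z_i$ is constant. It has {\em bounded gains} if, for
each $i$ and $C_i$, the entries of agent $i$'s matrices are bounded over all
times and all graph sequences.

\begin{theorem}\label{main}
There is an absolute constant $\alpha>0$ for which the following is true.
For every $A$, $m$ and $\ell$ there is a scalar local design of fixed order
with bounded gains such that, for all jointly observable $C_1,\ldots,C_m$,
all $\ell$-connected networks and all initial states,
\begin{equation}\label{rate}
\|e_i(\tau)\|\le2^{-c_1\tau^{1+\alpha}}\|A^{\tau}e_1(0)\|,
\qquad i\in\mathbf m,
\end{equation}
whenever $\tau\ge c_2(\log(2/\theta))^{1/\alpha}$. The positive constants
$c_1,c_2$ and the order depend only on $m$, $n$ and $\ell$.
\end{theorem}

In particular, one and the same observer satisfies
$\lambda^{-\tau}e_i(\tau)\to0$ for every $\lambda>0$. No bound on $\theta$
is used in its design. In the sequel, constants implied by $O(\cdot)$ depend
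only on $m$, $n$ and $\ell$.

\section{The Observer}\label{obs}

The observer has three layers. A relay delivers one number exactly to all
agents. A program is a sequence of relays. A cycle uses a program to correct
the estimates.

\subsection{Relays}

Flooding a number through the network is not straightforward in the form
\eqref{est}, because an agent cannot tell whether a neighbor has received
the number yet. Its own neighbor history turns out to be an adequate
substitute for this information.

\begin{lemma}\label{relay}
There is an integer $D=D(m,\ell)$ and, for each $s\in\mathbf m$, a linear
procedure of $D$ steps with scalar broadcasts after which, on every
$\ell$-connected network, all agents hold the number $r$ initially held by
agent $s$. Agent $i$'s coefficients depend only on $s$, $i$, the step, and
its own neighbor sets so far. They belong to a finite set which, like the
amount of storage used, depends only on $m$ and $\ell$.
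\end{lemma}

\pf{Lemma \ref{relay}} Suppose first that vectors can be sent, in rounds
$t=1,\ldots,T$ where $T=m(m-1)/2$. Suppose also that the neighbor sets
$\scr M_i(t)\ni i$ define a strongly connected graph in each round.

A {\em record} is a pair $\rho=(S,h)$, where $S\subset\mathbf m$ and $h$
assigns a subset $h(j,k)$ of $\mathbf m$ to each $j\in S$ and
$k\in\{1,\ldots,T\}$. Let $N$ be the number of records. Agent $i$ maintains
and broadcasts one number $a_i(t,\rho)$ for each record. Agent $s$ sets all
of its numbers equal to $r$ at all times. Each agent $i\ne s$ sets
$a_i(0,\rho)=0$ and
\begin{equation}\label{copy}
a_i(t,\rho)=a_j(t-1,\rho^+),
\end{equation}
where $\rho^+=(S^+,h^+)$ and $j$ are as follows. The record $\rho^+$ results
from $\rho$ by setting $S^+=S\cup\{i\}$, $h^+(i,k)=\scr M_i(k)$ for
$k\le t$, and $h^+(i,k)=\emptyset$ for $k>t$. An {\em exit} of length
$d\le t$ is a sequence $i=j_0,j_1,\ldots,j_d$, of which only the last term
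lies outside $S^+$, such that
\[
j_{k+1}\in h^+(j_k,t-k),\qquad 0\le k<d.
\]
Agent $i$ takes $j$ to be the term $j_1$ of the lexicographically first of
the shortest exits, or $j=i$ if there is no exit. Thus $j\in\scr M_i(t)$,
and the choice uses only the index $\rho$ and agent $i$'s own history.

Start from $a_i(T,\rho_0)$, where $\rho_0$ is the empty record, and follow
\eqref{copy} backward in time until agent $s$ or time $0$ is reached. At each
stage before then, $S^+$ is the set of agents visited so far, and
$h^+(j,k)=\scr M_j(k)$ for all $j\in S^+$ and $k\le t$. Consider the set of
agents reachable from the current one in $d$ backward steps. Because of the
self-arcs and strong connectivity, this set grows strictly with $d$ until it
equals $\mathbf m$. Since $s\notin S^+$, there is therefore an exit of length
at most $|S^+|$, provided $t\ge|S^+|$. As long as no new agent is visited,
the remainder of the chosen exit is an exit at the next stage, so the length
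of a shortest exit decreases. Hence a new agent is visited within $|S^+|$
steps. Since $T=1+2+\cdots+(m-1)$, the proviso holds at each first visit to
an agent other than $s$, and agent $s$ is reached. Thus $a_i(T,\rho_0)=r$
for all $i$.

It remains to simulate round $t$ with scalar broadcasts. Use a block of
$\ell m^2N$ steps. At the $k$th step, agent $j$ broadcasts the value at $k$
of the polynomial of degree less than $N$ whose coefficients are the numbers
$a_j(t-1,\rho)$. Let $\scr M_i(t)$ consist of those agents which agent $i$
hears at least $N$ times in the block. Agent $i$ stores what it hears and
recovers their vectors by interpolation, which is a linear operation
determined by its own neighbor sets. Any nonempty proper subset of
$\mathbf m$ is entered by an arc in at least $m^2N$ steps of the block.
There are fewer than $m^2$ possible such arcs, so one of them occurs at
least $N$ times. The $\scr M_i(t)$ therefore define a strongly connected
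graph, and $D=\ell m^2NT$ will do. \done

Here $N=(1+2^{mT})^m$, which is the main source of the large constants. On a
known, constant, strongly connected graph one can instead copy along a tree,
with $D=m-1$.

\subsection{Programs}

Let each agent keep a copy of a finite list of scalar {\em registers}
$R_1,R_2,\ldots$. An {\em instruction} names an agent $i$ and a register.
Agent $i$ forms a linear combination of the registers and of numbers which
it holds privately, using coefficients in $[-2,2]$ which are Borel functions
of $W_i$ alone. It relays the result, and all agents store it in the named
register. By Lemma~\ref{relay} this takes $D$ steps. A {\em program} is a
predetermined list of instructions. Scratch registers will always be written
before they are read, so their initial contents do not matter.

A scalar function $f(W_1,\ldots,W_m)$ has {\em cost} at most $k$ if a
program of at most $k$ instructions performs $R\leftarrow fR$ on a designated
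register and otherwise changes only scratch registers. No agent needs to
know the value of $f$. The next lemma is the construction of Ben-Or and
Cleve \cite{boc}.

\begin{lemma}\label{formula}
Let $f$ be given by a formula of depth $d$, each leaf of which is a Borel
function of a single $W_i$ with values in $[-1,1]$. Then $f$ has cost at most
$4^d+3$, using two scratch registers.
\end{lemma}

\pf{Lemma \ref{formula}} We claim that if $\{j,k,l\}=\{1,2,3\}$, either
operation $R_j\leftarrow R_j\pm fR_k$ can be done in at most $4^d$
instructions with no net change in $R_k$ or $R_l$. A leaf takes one
instruction, and a sum or difference takes two operations of smaller depth.
If $f=f_1f_2$, the four operations
\begin{align*}
R_j&\leftarrow R_j\mp f_1R_l,& R_l&\leftarrow R_l+f_2R_k,\\
R_j&\leftarrow R_j\pm f_1R_l,& R_l&\leftarrow R_l-f_2R_k,
\end{align*}
read row by row, have the required effect. The claim follows by induction.
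Now set $R_2$ and $R_3$ to zero, perform $R_2\leftarrow R_2+fR_1$, and copy
$R_2$ to $R_1$. \done

Three elementary rules will also be used. The cost of a product is at most
the sum of the costs of its factors, and the factors can share scratch
registers. A linear combination of two functions, with coefficients in
$[-1,1]$, takes two further instructions and one further register. By
Horner's rule, a polynomial of degree $d$ in $f$, with coefficients in
$[-1,1]$, costs at most $d(k+1)+2$ if $f$ costs $k$, again with one further
register.

Let $\kappa$ be the least power of two with $\kappa\ge m^n$, and put
\[
\delta=\kappa^{-1}\det W,\qquad M=\kappa^{-1}\,\text{adj}\,W.
\]
The eigenvalues of $W$ lie in $[m\theta,m]$, so
\begin{equation}\label{delta}
MW=WM=\delta I,\qquad \theta^n/2\le\delta\le1.
\end{equation}
The entries of each $W_i$ lie in $[-1,1]$. Thus by Lemma~\ref{formula},
$\delta$ and the entries of $M$ have cost $O(1)$. What is needed is an
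inexpensive substitute for division by $\delta$.

\begin{proposition}\label{gain}
There are absolute positive integers $\nu$ and $b_*$, and functions
$\varphi_b(W_1,\ldots,W_m)$, $b=1,2,\ldots$, with the following properties.
The cost of $\varphi_b$ is $O(b^{\nu})$, using a number of registers
independent of $b$. If $\delta>0$, then $0\le\delta\varphi_b\le2$. If
$b\ge b_*$ and $\delta\ge2^{-b/2}$, then
\begin{equation}\label{contract}
|1-\delta\varphi_b|\le2^{-b^{\nu+1}/2}.
\end{equation}
\end{proposition}

This will be proved in \S\ref{choose}.

\subsection{Cycles}\label{cycles}

Time is divided into consecutive cycles $b=1,2,\ldots$ of lengths
$L_b=2cb^{\nu}$. A cycle which starts at time $\sigma$ has three stages.

\begin{enumerate}
\item Agent $i$ saves $x_i(\sigma)$, and in $n$ steps accumulates the private
vector
\[
w_i=O_i^{\dagger}\,\text{column}\{y_i(\sigma),\ldots,y_i(\sigma+n-1)\}.
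\]
\item With $\xi$ and $\zeta$ denoting $n$-vectors of registers, the agents
run the program
\begin{gather*}
\xi\leftarrow x_1(\sigma),\qquad
\zeta\leftarrow\sum_{i\in\mathbf m}(w_i-W_i\xi),\\
\zeta\leftarrow M\zeta,\qquad \xi\leftarrow\xi+\varphi_b\zeta .
\end{gather*}
\item In each of the last $L_b/2$ steps of the cycle, every agent multiplies
its copy of $\xi$ by $A^2$.
\end{enumerate}
The program has $O(b^{\nu})$ instructions. The integer $c=c(m,n,\ell)$ is
chosen so that the first two stages fit into the first half of every cycle.
Unused steps are idle. During the cycle the estimates obey
$x_i(\tau+1)=Ax_i(\tau)$, except that $x_i(\sigma+L_b)$ is set equal to the
final value of $\xi$.

All of these operations are of the form \eqref{est}, and they constitute a
scalar local design. Agent $i$'s state consists of $x_i$, its saved value,
$w_i$, the registers and the storage for one relay, so the order is fixed.
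The gains are bounded because they are formed from $A$, $A^2$,
$O_i^{\dagger}$, the finitely many relay coefficients, and instruction
coefficients in $[-2,2]$.

\section{The Error Model}\label{errors}

In view of \eqref{sys}, $w_i=W_ix(\sigma)$. The program therefore sets
$\zeta$ first to $-We_1(\sigma)$ and then, by \eqref{delta}, to
$-\delta e_1(\sigma)$. It ends with
$\xi-x(\sigma)=(1-\delta\varphi_b)e_1(\sigma)$. The third stage multiplies
$\xi$ by $A^{L_b}$, so
\begin{equation}\label{step}
e_i(\sigma+L_b)=(1-\delta\varphi_b)A^{L_b}e_1(\sigma),\qquad i\in\mathbf m.
\end{equation}
Write $\tau_b=L_1+\cdots+L_b$. For $b\ge1$ and $\tau_b\le\tau<\tau_{b+1}$ it
follows that
\begin{equation}\label{model}
e_i(\tau)=\Big(\prod_{k=1}^b(1-\delta\varphi_k)\Big)A^{\tau}e_1(0).
\end{equation}
The graphs do not appear in \eqref{model}. Moreover each factor in the
product has magnitude at most one. After the first cycle, the errors are
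thus never larger than that of agent $1$'s open-loop prediction.

\pf{Theorem \ref{main}} Let $b_0=\max\{b_*,\lceil2\log(1/\delta)\rceil\}$.
By \eqref{delta}, $b_0=O(\log(2/\theta))$. Suppose that $b\ge2b_0$ and
$\tau_b\le\tau<\tau_{b+1}$. At least $b/2$ of the indices $k$ in
\eqref{model} satisfy $k\ge b/2$, and \eqref{contract} applies to each of
them. Hence
\begin{equation}\label{prod}
\prod_{k=1}^b|1-\delta\varphi_k|\le2^{-(b/2)^{\nu+2}/2}.
\end{equation}
On the other hand, $\tau<\tau_{b+1}\le2c(2b)^{\nu+1}$. Together these give
\eqref{rate} with $\alpha=1/(\nu+1)$ and some $c_1>0$ depending only on $c$.
The condition $b\ge2b_0$ holds when $\tau\ge\tau_{2b_0}$, and
$\tau_{2b_0}\le2c(2b_0)^{\nu+1}=O((\log(2/\theta))^{1/\alpha})$. \done

\section{Choosing $\varphi_b$}\label{choose}

If the continuous-time correction $\dot\xi=gM\sum_i(w_i-W_i\xi)$ could be run
for one unit of time, it would multiply the error by $e^{-g\delta}$. This
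suggests approximating $(1-e^{-g\delta})/\delta$ with the high gain $g=2^b$.
Put $h_k=2^{k-b}$. Repeated use of $(1-v)(1+v)=1-v^2$ gives
\begin{equation}\label{double}
1-e^{-2^b\delta}=(1-e^{-h_0\delta})\prod_{k=0}^{2b-1}(1+e^{-h_k\delta}).
\end{equation}
The first factor can be divided by $\delta$ through a rapidly convergent
series. The other exponentials have large arguments, and they will be
obtained from the binary digits of an approximation to $\delta$.

\begin{lemma}\label{digits}
There is an absolute positive integer $\gamma$ and, for each $b\ge1$, a
function $\delta_b$ of cost $O(1)$ such that
\begin{equation}\label{round}
0\le\delta_b-\delta\le2^{-b^3-b},\qquad
\delta_b=\sum_{l=0}^{\Lambda}\beta_l2^{-l}.
\end{equation}
Here $b\le\Lambda=O(b^3)$, and each $\beta_l$ is a $\{0,1\}$-valued function
of cost $O(b^{2\gamma})$. Two scratch registers suffice for each of these
functions.
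\end{lemma}

\pf{Lemma \ref{digits}} Regard $\delta$ as a polynomial in the entries of
the $W_i$. Let $c_0\ge1$ be a power of two which is a Lipschitz constant for
it, in the maximum norm, on the cube where all entries lie in $[-1,1]$. Put
$\eta=2^{-b^3-b}$ and define the integer $p$ by $c_02^{-p}=\eta/2$. Let
$\widehat W_i$ result from truncating the entries of $W_i$ toward zero to
$p$ binary places, and set
\[
\delta_b=\kappa^{-1}\det\Big(\sum_i\widehat W_i\Big)+\frac{\eta}{2}.
\]
Then $0\le\delta_b-\delta\le\eta$. In addition $\delta_b$ is given by a
formula of depth $O(1)$ in constants and entries of the $\widehat W_i$, so
its cost is $O(1)$.

Let $\Lambda=np+\log\kappa$. Then $2^{\Lambda}\delta_b$ is an integer, and
$0\le\delta_b<2$, so $\delta_b$ has a binary expansion of the stated form.
Expanding the determinant exhibits $2^{\Lambda}\delta_b$ as a fixed integer
plus a signed sum of $n!\,m^n$ products of $n$ entries of the integer
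matrices $2^p\widehat W_i$. All of these integers have $O(b^3)$ bits. By
\S\ref{circ}, each $\beta_l$ is given by a formula of depth at most
$\gamma\log b+O(1)$ with $\gamma$ absolute. Each leaf is a constant or a bit
of one $\widehat W_i$, so Lemma~\ref{formula} applies. \done

\pf{Proposition \ref{gain}} Put $\nu=2\gamma+4$ and
$\varepsilon=2^{-b^{\nu+1}}$. For $0\le k<2b$ let $v_k=h_k(\delta_b-\delta)$,
and define
\begin{gather*}
f_k=e^{-h_k\delta_b}\sum_{j=0}^{b^{\nu-2}-1}\frac{v_k^j}{j!},\qquad
\psi=h_0\sum_{j=0}^{b^{\nu}-1}\frac{(-h_0\delta)^j}{(j+1)!},\\
\varphi_b=\psi\prod_{k=0}^{2b-1}(1+f_k).
\end{gather*}

Consider first the cost. Since each $\beta_l$ is $0$ or $1$,
\[
e^{-h_k\delta_b}=\prod_{l=0}^{\Lambda}
\Big(1-\big(1-e^{-h_k2^{-l}}\big)\beta_l\Big).
\]
The constants in this product lie in $[0,1]$, so its cost is
$O(b^{3+2\gamma})=O(b^{\nu-1})$. Multiplication by $h_k$ takes one
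instruction if $h_k\le1$ and at most $b$ doublings otherwise. Thus $v_k$
costs $O(b)$, and by Horner's rule the sum in $f_k$ costs $O(b^{\nu-1})$.
The $2b$ factors $1+f_k$ therefore cost $O(b^{\nu})$ in all. So does $\psi$,
because $h_0\delta$ costs $O(1)$. The rules which call for a further register
have been nested only a fixed number of times, so the number of registers
does not depend on $b$.

Consider next the accuracy. By \eqref{round}, $0\le v_k\le2^{-b^3}$. Since
$e^{-h_k\delta_b}e^{v_k}=e^{-h_k\delta}\le1$, Taylor's theorem gives
\[
0\le e^{-h_k\delta}-f_k\le v_k^{\,b^{\nu-2}}\le\varepsilon .
\]
The ratio of $1+f_k$ to $1+e^{-h_k\delta}$ thus lies in $[1-\varepsilon,1]$.
Now let $v=h_0\delta\in(0,2^{-b}]$. The number $\delta\psi$ is the sum of the
first $b^{\nu}$ terms of the alternating series for $1-e^{-v}$, so
\[
|\delta\psi-(1-e^{-v})|\le\frac{v^{b^{\nu}+1}}{2}
\le\frac{\varepsilon v}{2}\le\varepsilon(1-e^{-v}).
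\]
From these estimates and \eqref{double},
\[
\delta\varphi_b=(1-e^{-2^b\delta})\chi,\qquad
(1-\varepsilon)^{2b+1}\le\chi\le1+\varepsilon .
\]
Hence $0\le\delta\varphi_b\le2$ and
\[
|1-\delta\varphi_b|\le e^{-2^b\delta}+(2b+1)\varepsilon .
\]
Choose $b_*$ so that $2^{b/2}\ge b^{\nu+1}$ and $2b+2\le2^{b^{\nu+1}/2}$ for
all $b\ge b_*$. If $b\ge b_*$ and $\delta\ge2^{-b/2}$, the right side is at
most $(2b+2)\varepsilon\le\varepsilon^{1/2}$, which is \eqref{contract}.
\done

\section{Extensions}\label{ext}

\subsection{Process and Measurement Noise}

The cycles in \S\ref{cycles} grow longer, so persistent noise could cause
unbounded errors. This can be avoided, still without knowledge of $\theta$,
by running cycles of different lengths side by side and letting a linear
gate select one of them. Write $\bar a=\max\{1,\|A\|\}$.

\begin{theorem}\label{noise}
For every $A$, $m$, $\ell$ and $\lambda\in(0,1)$ there is a scalar local
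design with bounded gains, of order $O(\log(\tau+2))$ at time $\tau$, with
the following property. Let disturbances of norm at most $\omega$ be added to
the right sides of the equations in \eqref{sys}, and let the estimators start
at zero. For each jointly observable $C_1,\ldots,C_m$ there is a constant $K$
such that
\[
\|e_i(\tau)\|\le K\big(\lambda^{\tau}\|x(0)\|+\omega\big)
\]
for all $i$, $\tau$, $x(0)$ and $\omega$, all such disturbances, and all
$\ell$-connected networks.
\end{theorem}

\pf{Theorem \ref{noise}} Let $\bar b\ge b_*$ be an integer to be chosen, and
put $b_k=2^k\bar b$ for $k\ge1$. Using the digits of $\delta_{b_k}$, define
\[
t_k=\prod_{l=0}^{b_k/2-1}(1-\beta_l),\qquad
g_k=(1-t_k)\prod_{j=1}^{k-1}t_j .
\]
Then $t_k=1$ if $\delta_{b_k}<2^{1-b_k/2}$, and $t_k=0$ otherwise. The cost
of $g_k$ is $O(\sum_{j\le k}b_j^{\nu})=O(b_k^{\nu})$. Since
$\delta_{b_k}\ge\delta>0$, there is a first index $k^*$ with $t_{k^*}=0$.
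Thus $g_{k^*}=1$ and all other $g_k$ are zero. By \eqref{round},
$\delta\ge2^{-b_{k^*}/2}$.

Divide time into frames of $D$ steps, numbered $1,2,\ldots$, and give to
{\em level} $k$ the frames whose numbers are odd multiples of $2^{k-1}$. It
receives one frame in every $2^k$. Level $k$ has its own registers, private
vectors and estimates $x_i^k$. It repeats the cycle of \S\ref{cycles} with
the fixed index $b_k$, with $\xi\leftarrow g_k\xi$ appended to the program,
and it executes instructions only in its own frames. A cycle length
$L^{(k)}=2^{k+1}c'b_k^{\nu}$ suffices, where the integer $c'$ depends only on
$m$, $n$ and $\ell$. Level $k$ is created with zero state at time $L^{(k)}$,
and until then $x_i^k=0$. Since $L^{(k)}\ge2^k$, the order is
$O(\log(\tau+2))$. Agent $i$'s estimate is $x_i=\sum_kx_i^k$. Choose
$\bar b\ge4c'\log(\bar a/\lambda)$, a condition which does not involve the
sensors.

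Whatever the disturbances, $x_i^k$ is identically zero for $k\ne k^*$, so
$x_i=x_i^{k^*}$. Write $b$ and $L$ for the index and cycle length of level
$k^*$. Then $b^{\nu+1}/2=L\bar b/(4c')$, so \eqref{contract} gives
$\bar a^L|1-\delta\varphi_b|\le\lambda^L$. In each cycle of this level,
$w_i-W_ix(\sigma)$ and $x(\sigma+L)-A^Lx(\sigma)$ are bounded by fixed
multiples of $\omega$. The calculation which led to \eqref{step} now yields
\[
\|e_i(\sigma+L)\|\le\lambda^L\|e_1(\sigma)\|+K'\omega
\]
for a constant $K'$ and $\sigma=L,2L,\ldots$. For $\tau\le L$ the error is
$-x(\tau)$, and within a cycle it evolves open loop for fewer than $L$ steps.
Iterating the last inequality completes the proof. \done

\subsection{Networks of Unknown Size}

If the order and the gains are allowed to grow, the agents need no global
information about the network.

\begin{corollary}\label{unknown}
For each $A$ there is a single rule of the form \eqref{est}, with scalar
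messages and with coefficients depending on the same local data as before but
not on $m$ or $\ell$, having the following property. For every $m$ and
$\ell$, every $\ell$-connected network on $\mathbf m$, every jointly
observable system \eqref{sys} and all initial states,
$\lambda^{-\tau}e_i(\tau)\to0$ for all $\lambda>0$.
\end{corollary}

\pf{Corollary \ref{unknown}} Choose integers $2\le m_b\le b+1$ tending to
infinity so slowly that $c(m_b,n,m_b)\le\sqrt b$ for large $b$. In cycle $b$
the agents act as if $m=\ell=m_b$. Agents with larger labels send zeros, run
open loop and are ignored. A label $i\le m_b$ which belongs to no agent is
to be treated as having $W_i=0$ and $w_i=0$. To achieve this, execute an
instruction naming $i$ as follows. Every agent evaluates it with $W_i$ and
the private numbers set to zero. Agent $i$ relays the difference between the
true value and this default, and every agent adds the relayed number to the
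default.

Once $m_b\ge\max\{m,\ell\}$, the proof of Lemma~\ref{relay} shows that a
relay from an existing agent is exact, while a relay from an absent one
delivers zero. From then on \eqref{step} holds, with
$\delta\ge\det W/(2m_b^n)$, and this exceeds $2^{-b/2}$ for large $b$. The
finitely many earlier cycles affect only a constant factor. So for large $b$
the decay in \eqref{prod} is retained, while
$\tau_{b+1}=O(b^{\nu+3/2})$. The assertion follows. \done

\subsection{Feedback Control}

Suppose next that $x(\tau+1)=Ax(\tau)+\sum_iB_iv_i(\tau)$, where agent $i$
chooses $v_i$ as a linear function of $z_i$ and may use $B_i$ in its design.
Call the system {\em jointly controllable} if the reachable spaces of the
pairs $(A,B_i)$ sum to $\R^n$.

\begin{corollary}\label{control}
For every $A$, $m$ and $\ell$ there is a scalar local controller design of
fixed order with bounded gains under which $\lambda^{-\tau}x(\tau)\to0$ for
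all $\lambda>0$, for every jointly controllable, jointly observable,
noise-free system and every $\ell$-connected network.
\end{corollary}

\pf{Corollary \ref{control}} Let $U_i=[A^{n-1}B_i\ \cdots\ B_i]$. The
orthogonal projections $\tilde W_i=U_iU_i^{\dagger}$ have a positive definite
sum $\tilde W$. Define $\tilde\delta$, $\tilde M$ and $\tilde\varphi_b$ from
them as before. Inputs are zero except in the last $n$ steps of a cycle. In
cycle $b$ the agents collect the $w_i$, compute
$\xi=\varphi_bM\sum_iw_i=\delta\varphi_bx(\sigma)$, spend $L_b/2$ steps
multiplying $\xi$ by $A^{L_b}$, and then compute
$\zeta=-\tilde\varphi_b\tilde M\xi$. In the last $n$ steps agent $i$ applies
the input sequence $U_i^{\dagger}\zeta$. All of this fits if $c$ is enlarged.
The inputs contribute $\tilde W\zeta$ to the final state, so
\[
x(\sigma+L_b)=(1-\delta\varphi_b\,\tilde\delta\tilde\varphi_b)
A^{L_b}x(\sigma).
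\]
By Proposition~\ref{gain}, the scalar factor has magnitude at most
$3\cdot2^{-b^{\nu+1}/2}$ for large $b$. Within the cycle, $\|x(\tau)\|$ is at
most a fixed multiple of $\bar a^{L_b}\|x(\sigma)\|$. The conclusion follows
as in \S\ref{errors}. \done

\section{Finite-Time Convergence}\label{finite}

A footnote in \cite{source} points out that the observer developed there
cannot converge in finite time. With a centralized design, finite time is
attainable \cite{aoi}. The next theorem shows that Theorem~\ref{main} cannot
in general be improved this far, whatever the order, gains or message
dimension.

\begin{theorem}\label{nofinite}
Suppose that $A$ has a nonzero eigenvalue with two linearly independent
eigenvectors, and fix any constant graph. For every local design there are
jointly observable $C_1,\ldots,C_m$ and a state $x(0)$ for which, with the
estimators started at zero, $e_1(\tau)\ne0$ for infinitely many $\tau$.
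\end{theorem}

\pf{Theorem \ref{nofinite}} Let $\mu$ be the eigenvalue and $v_0,v_1$ the
eigenvectors, taken real if $\mu$ is real. For $t\in[0,1]$ put
$v(t)=v_0+tv_1$, and let $\scr V(t)$ be the span of the real and imaginary
parts of $v(t)$. This subspace is $A$-invariant. Moreover
$\scr V(s)\cap\scr V(t)=0$ for $s\ne t$. For nonreal $\mu$ this is because
$v_0,v_1,\bar v_0,\bar v_1$ are independent. Let $C(t)$ be the orthogonal
projection with kernel $\scr V(t)$. Then $C_1=C(s)$ and
$C_2=\cdots=C_m=C(t)$ are jointly observable whenever $s\ne t$.

By linearity, complex initial states may be used. Take $x(0)=v(t)$. Then
$y_i=0$ for $i>1$ and $y_1(\tau)=(t-s)\mu^{\tau}C(s)v_1$. Let $h$ be a row
vector with $hv_0=1$ and $hv_1=0$, so that $hx(\tau)=\mu^{\tau}$. Solving
\eqref{est} gives
\[
hx_1(\tau)=(t-s)\mu^{\tau}f_{\tau}(s,t),
\]
where $f_{\tau}$ is a polynomial in the entries of $C(s)$ and of the agents'
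coefficient matrices. Each such entry is a Borel function of $s$ alone or of
$t$ alone. Thus $f_{\tau}$ is a sum of finitely many, say $N-1$, products of
a function of $s$ and a function of $t$.

Let $Z_{\tau}$ be the Borel set of pairs $s\ne t$ at which
$f_{\tau}(s,t)=1/(t-s)$. It contains every such pair for which
$e_1(\tau)=0$. Suppose that it has positive measure. By the Lebesgue density
theorem, it fills more than the fraction $1-N^{-2}$ of some square with sides
parallel to the axes. Choose $s_1,\ldots,s_N$ and $t_1,\ldots,t_N$
independently and uniformly from the two sides. With positive probability
these numbers are distinct and all $N^2$ pairs $(s_j,t_k)$ lie in $Z_{\tau}$.
The matrix $[f_{\tau}(s_j,t_k)]$ has rank less than $N$, yet it then equals
the nonsingular Cauchy matrix $[1/(t_k-s_j)]$. This is impossible.

Each $Z_{\tau}$ therefore has measure zero, and for almost every $(s,t)$ the
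error $e_1(\tau)$ is nonzero for all $\tau$. Either the real or the imaginary
part of $v(t)$ is then a real initial state with the required property. \done

The same example shows that the logarithm in Theorem~\ref{main} cannot be
dispensed with. Take $m=2$, $A=I_2$, and the unit vectors for $v_0$ and
$v_1$. Then $\theta$ lies between two constant multiples of $(t-s)^2$. For a
design of fixed order with bounded gains, uncountably many parameters in
$[0,1]$ share one bound on both agents' gains, and among these there are
arbitrarily close pairs. For such pairs $|f_{\tau}(s,t)|\le K^{\tau+1}$ with
a fixed $K$. So $hx_1(\tau)$ cannot come within $1/2$ of $hx(\tau)=1$ until
$\tau$ is of order $\log(1/\theta)$. In this sense the length of the
transient in Theorem~\ref{main} is optimal up to the exponent $1/\alpha$.

\section{Concluding Remarks}

The observer in \cite{source} needs an inner loop whose length depends on all
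of the sensors. Neither the loop nor this dependence is inherent in linear
distributed estimation. With time-varying gains and a larger state, one
scalar broadcast per sample gives superexponential convergence for every
jointly observable system.

Several questions are left open. The relay in Lemma~\ref{relay} takes
$\ell\,2^{O(m^4)}$ steps and the determinant was expanded term by term, so it
is natural to ask for a construction of size polynomial in $m$ and $n$. The
best possible decay, which lies between \eqref{rate} and finite time, has not
been determined. Theorem~\ref{noise} uses a growing order, and it covers
neither channel noise nor round-off, both of which would disturb the exact
cancellations in Lemma~\ref{formula}.

\end{document}
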